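# Limits of fast estimation for hierarchical logistic and probit models

Claude

*Autonomous unpublished manuscript*

**Summary.** Fast procedures for hierarchical generalized linear models usually give up statistical efficiency, and with small groups they often give up consistency. We ask whether this price has to be paid. The setting is logistic or probit regression with a growing number $q$ of normal random effects, where the linear predictors have bounded means and variances. For every group size from 2 to $q$, we construct a design and a set of globally identified parameter values that can be estimated from polynomially many groups. Unless NP = RP, no polynomial-time estimator is uniformly consistent over this set at any polynomial sample size. For the probit link, the obstruction disappears when all within-group leverages are at most $1-\gamma$, which is possible with $q+1$ observations per group. A moment-based estimator then converges at the parametric rate. One scoring step makes it fully efficient if the parameter is identified and interior and no group dominates the design. When the dimensions, group sizes and $1/\gamma$ are polynomial in $q$, the time and sample size needed by the moment-based estimator are quasi-polynomial. They are polynomial if there are also only polynomially many distinct group designs. For the logistic link, we obtain these positive results when every random effect predictor row is repeated within its group.

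## 1. Introduction

Hierarchical binary regression gives each subject, firm or user a separate vector of random coefficients. Its likelihood is not concave, and it contains one integral for every group. Large applications therefore rely on approximations, many of which are biased when the groups are small (Breslow and Lin, 1995).

Building on Cochran (1937) and Swamy (1970), Perry (2017) proposed fitting each group separately and pooling the results by matching moments. His procedure accepts groups with fewer observations than coefficients, and he presents it as an exchange of statistical efficiency for speed. His theory covers linear models. For generalized linear models, he leaves open the conditions under which moment-based estimation is consistent.

Behind that question lies a more basic one: when can any fast estimator be consistent? In fixed dimension, simulated moments (Jiang, 1998) and pairwise likelihood (Renard et al., 2004) are consistent with small groups, but they require solving non-convex problems. Recent theory lets the group sizes grow (Gao et al., 2026; Beyhum et al., 2026). For linear covariance models, non-convexity is harmless given enough replicates (Zwiernik et al., 2017). To our knowledge, it has not been determined whether hierarchical binary regression has a real gap between what the data reveal and what can be computed.

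We show that it does. For the logistic and probit links, and for any group size between 2 and the number $q$ of random effects, Theorem 6.1 gives a design and a set of parameter values with two properties. An unrestricted estimator recovers every parameter entry from $M$ groups with error $O\{q(\log q/M)^{1/2}\}$. However, if $M$ is polynomial in $q$ and NP $\ne$ RP, no polynomial-time estimator reliably brings the average squared error of the fixed effects, or of the variances, below a constant. The data come from a correctly specified model, and the group designs for the random effects are well conditioned. Since groups of size 2 suffice, high-dimensional integration is not the cause.

For the probit link we also locate the boundary. In the hard designs, every observation has leverage one within its group. When the leverages are separated from one, Theorem 4.1 gives a moment-based estimator with error of order $M^{-1/2}$ in the design norm. It assumes only that the linear predictors have bounded means and variances. Its cost is quasi-polynomial in general and polynomial in the cases listed in Table 1. Under mild further conditions, Theorem 5.1 upgrades it to full efficiency. In particular, one extra observation per group turns the hard design with $q$ observations into a polynomial-time problem (Corollary 6.3). For the logistic link, our positive results need repeated predictor rows, and we do not find the exact boundary.

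Several ingredients have precedents. Estimating thresholds and tetrachoric correlations before structural parameters goes back to Muthén (1978). Our convex program is a form of symmetric matrix scaling (Marshall and Olkin, 1968). Replacing a smooth link by a polynomial is familiar in learning theory (Shalev-Shwartz et al., 2011; Goel and Klivans, 2019). There the degree grows with the desired accuracy, whereas here we iterate at a fixed degree. The lower bound is in the spirit of Pitt and Valiant (1988), and it needs no average-case hypothesis of the kind used by Berthet and Rigollet (2013).

Section 2 specifies the model and Section 3 describes the estimator. Sections 4 and 5 give its finite-sample and asymptotic properties. Section 6 proves the lower bound, and Section 7 discusses what remains open. Supporting proofs are in Appendices A–C.

## 2. Hierarchical binary regression models

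There are $M$ independent groups. Group $i$ has $n_i\le n$ responses $y_{ij}\in\{-1,1\}$ and non-random predictor matrices $X_i$ and $Z_i$, with $p$ and $q$ columns. Given $u_i\sim N(0,\Sigma)$, the responses are independent with
$$
\Pr(y_{ij}=1\mid u_i)=F(\eta_{ij}),\qquad \eta_i=X_i\beta+Z_iu_i ,
$$
where $F$ is the logistic or the standard normal distribution function. The parameter $\theta=(\beta,\Sigma)$ has dimension $d=p+q(q+1)/2$ and true value $\theta_0$.

The mean and covariance of $\eta_i$ depend linearly on $\theta$:
$$
L_i\theta=(\mu_i,K_i)=(X_i\beta,\;Z_i\Sigma Z_i^{T}).
$$
For any array, $\|\cdot\|$ is the root sum of squares of its entries and $\|\cdot\|_\infty$ is its largest absolute entry. We write $L$ for the stacked maps $L_i$, and we measure error in the design seminorm $|\Delta|=M^{-1/2}\|L\Delta\|$.

**Assumption 1.** For known $B\ge2$ and $\kappa\ge1$, the parameter $\theta_0$ lies in the convex set $\Theta$ defined by $\Sigma\succeq0$ and
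$$
|\mu_{ij}|\le B,\qquad K_{i,jj}\le B,\qquad \|\mu_i\|\le\kappa,\qquad \|K_ie_j\|\le\kappa\qquad\text{for all }i,j .
$$

Here $e_j$ is a standard basis vector. The default choice $\kappa=Bn^{1/2}$ makes the last two constraints redundant. A constant $\kappa$ suffices if $\|\beta\|$ and the operator norms of $X_i$, $Z_i$ and $\Sigma$ are bounded. Throughout, $c$ and $C$ are positive constants that depend only on $B$ and the link.

Let $T_i$ list the responses $y_{ij}$ and the products $y_{ij}y_{ik}$ for $j<k$. Set $m_i(\theta)=E_\theta T_i$, and let $T$ and $m(\theta)$ be the stacked vectors. With $f=2F-1$, the entries of $m(\theta)$ have the forms
$$
Ef(\eta_1)=\mu_1G_0,\qquad R:=E\{f(\eta_1)f(\eta_2)\}=v_{12}G_1+\mu_1\mu_2G_2 . \tag{1}
$$
In this display, $(\eta_1,\eta_2)$ is normal with means $\mu_1,\mu_2$, variances $v_1,v_2$ and covariance $v_{12}$. The $G_l$ are functions of these quantities with bounded continuous derivatives of all orders, including at singular covariance matrices (Appendix A). Gaussian integration by parts gives
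$$
\partial R/\partial v_{12}=E\{f'(\eta_1)f'(\eta_2)\}>0. \tag{2}
$$

## 3. Moment-based estimation

### 3.1. Intuition from the probit model

In a linear model, the squared responses reveal the diagonal of $K_i$. For binary responses the squares are constant, so this information has to come from elsewhere.

Consider one probit group and drop the index $i$. Set $s_j=(1+K_{jj})^{1/2}$ and $S=\operatorname{diag}(s)$. The law of the responses depends only on
$$
t=S^{-1}\mu,\qquad P=S^{-1}(I+K)S^{-1}.
$$
If the scales $s$ were known, these quantities would give linear equations for $\theta$.

Let $Q$ be the orthogonal projection onto the complement of the column space of $Z$, so that $1-Q_{jj}$ is the *within-group leverage* of observation $j$. Since $KQ=0$, we have $PSQ=S^{-1}Q$. The diagonal of this identity reads
$$
\sum_kP_{jk}Q_{jk}s_k=Q_{jj}/s_j . \tag{3}
$$
When all $Q_{jj}$ are positive, these are the stationarity equations of a strictly convex function of $s$. When the rows of $Z$ are linearly independent, $Q=0$ and the equations say nothing.

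### 3.2. The general procedure

The procedure needs a stable way to recover $L_i\theta$ from approximate values of the moments of group $i$.

**Assumption 2.** There are $\Lambda\ge1$ and maps $\Psi_i$, called *decoders*, such that
$$
\|\Psi_i(a)-L_i\theta\|\le\Lambda\,\|a-m_i(\theta)\|\qquad\text{for all vectors } a \text{ and all }\theta\in\Theta .
$$
The decoders can be computed in time polynomial in $\Lambda$ and the size of the input.

Applying $\Psi_i$ to $T_i$ directly would leave a bias that does not decrease with $M$. We therefore smooth across groups first. Let $\Pi$ be the orthogonal projection onto a non-random linear space $\mathcal H$ such that
$$
\|(I-\Pi)\{m(\theta)-m(\theta')\}\|\le(2\Lambda)^{-1}\|L(\theta-\theta')\|\qquad(\theta,\theta'\in\Theta). \tag{4}
$$
Lemma 4.2 constructs such a space. Starting from $\theta^{(0)}=0$, repeat the following steps $\lceil\log_2M\rceil$ times, and call the result $\hat\theta$.

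(a) Smooth the residuals: set $a=m(\theta^{(k)})+\Pi\{T-m(\theta^{(k)})\}$.

(b) Decode each group: compute $\Psi_i(a_i)$.

(c) Pool: let $\theta^{(k+1)}$ minimize $\sum_i\|L_i\theta-\Psi_i(a_i)\|^2$ over $\Theta$.

Step (c) is a constrained version of the linear moment matching in Perry (2017). The monotone equations and convex programs used here can be solved to any inverse-polynomial tolerance in polynomial time. Such numerical errors enter recursion (5) additively, and we suppress them.

### 3.3. Decoder choices

To *invert* an increasing function $g$ on an interval at a value $a$, we take the point where $g$ is closest to $a$. If $g'\ge c$, that point is within $|a-g(x)|/c$ of $x$, for every $x$ in the interval.

**Proposition 3.1.** *Suppose that the link is probit, Assumption 1 holds, and every within-group leverage is at most $1-\gamma$ for some $\gamma>0$. Then Assumption 2 holds with $\Lambda=C\kappa^2\gamma^{-1/2}$.*

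*Proof.* Fix a group, a parameter $\theta\in\Theta$ and an input $a$, and put $\varepsilon=\|a-m_i(\theta)\|$. We have $\|t\|_\infty\le B$ and $\|t\|\le\kappa$. The off-diagonal entries of $P$ are at most $B/(1+B)$ in absolute value, and its rows have norm at most $1+\kappa$.

Since $Ey_j=f(t_j)$, invert $f$ on $[-B,B]$ at each $a_j$. Project the resulting vector onto $\{\|t\|_\infty\le B,\ \|t\|\le\kappa\}$. This gives $\hat t$ with $\|\hat t-t\|\le C\varepsilon$.

Next write $Ey_jy_k=H(t_j,t_k,P_{jk})$. The derivative of $H(t_1,t_2,\rho)$ in $\rho$ is four times a bivariate normal density, so it is at least $c$ on the relevant range. On the same range,
$$
\Big|\frac{\partial H}{\partial t_1}\Big|=f'(t_1)\,\Big|f\Big\{\frac{t_2-\rho t_1}{(1-\rho^2)^{1/2}}\Big\}\Big|\le C(|t_2|+|\rho|).
$$
Invert $H(\hat t_j,\hat t_k,\cdot)$ on $|\rho|\le B/(1+B)$ at $a_{jk}$. The result differs from $P_{jk}$ by at most
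$$
C\big\{|a_{jk}-Ey_jy_k|+(|\hat t_k|+|P_{jk}|)\,|\hat t_j-t_j|+(|t_j|+|P_{jk}|)\,|\hat t_k-t_k|\big\}.
$$
Place these values in a matrix with unit diagonal, and project it onto the positive semidefinite cone to get $\hat P$. Summing squares gives $\|\hat P-P\|\le C\kappa\varepsilon$.

Let $\hat s$ minimize
$$
g(x)=\tfrac12\sum_{j,k}\hat P_{jk}Q_{jk}x_jx_k-\sum_jQ_{jj}\log x_j
$$
subject to $1\le x_j\le(1+B)^{1/2}$. The quadratic part is convex by the Schur product theorem. From (3) and $\|Qe_j\|^2=Q_{jj}$, the $j$th entry of $\nabla g(s)$ has absolute value at most $CQ_{jj}^{1/2}\|(\hat P-P)e_j\|$. Optimality of $\hat s$ gives
$$
\frac1{1+B}\sum_jQ_{jj}(s_j-\hat s_j)^2\le\{\nabla g(s)-\nabla g(\hat s)\}^{T}(s-\hat s)\le\nabla g(s)^{T}(s-\hat s).
$$
By the Cauchy–Schwarz inequality, $\|\hat s-s\|\le C\gamma^{-1/2}\|\hat P-P\|$.

Return $(\hat S\hat t,\ \hat S\hat P\hat S-I)$, where $\hat S=\operatorname{diag}(\hat s)$. Its error is at most $C(\|\hat t-t\|+\|\hat P-P\|+\kappa\|\hat s-s\|)$. ∎

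All leverages in a group are below one if it has at least $q+1$ rows and every $q$ of them are linearly independent. Rows of leverage one can be discarded without changing the other leverages.

The next result, proved in Appendix B, covers both links. It places no condition on the rows of $X_i$.

**Proposition 3.2.** *Suppose that Assumption 1 holds and that every row of each $Z_i$ occurs at least twice in $Z_i$. Then Assumption 2 holds with $\Lambda=Cn^{1/2}$.*

## 4. Finite-sample properties

Let $J$ be the number of distinct designs $(X_i,Z_i)$, which may equal $M$. Define
$$
D=\min\big\{Jn^2,\ (d+1)^{C\log^2(2\kappa\Lambda)}\big\}.
$$

**Theorem 4.1.** *Under Assumptions 1 and 2, the estimator $\hat\theta$ can be computed in time polynomial in $D$, $\Lambda$ and the size of the data, and*
$$
E|\hat\theta-\theta_0|^2\le C\Lambda^2n^2D/M .
$$

*Proof.* Take $\mathcal H$ from Lemma 4.2, stated below. Put $\zeta=\Pi\{T-m(\theta_0)\}$ and $r_k=\|L(\theta^{(k)}-\theta_0)\|$. In step (a),
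$$
a-m(\theta_0)=\zeta+(I-\Pi)\{m(\theta^{(k)})-m(\theta_0)\},
$$
so (4) gives $\|a-m(\theta_0)\|\le\|\zeta\|+r_k/(2\Lambda)$. Step (b) multiplies this error by at most $\Lambda$. Step (c) projects onto a convex set containing $L\theta_0$, which cannot increase the error. Hence
$$
r_{k+1}\le r_k/2+\Lambda\|\zeta\| . \tag{5}
$$
Since $r_0^2\le CMn^2$, the final error is at most $Cn+2\Lambda\|\zeta\|$.

Each $T_i$ has at most $n^2$ entries, all bounded by one, and the groups are independent. Therefore $\operatorname{cov}(T)\preceq n^2I$ and $E\|\zeta\|^2\le n^2\dim\mathcal H\le n^2D$. ∎

**Lemma 4.2.** *Under Assumption 1, there is a space $\mathcal H$ of dimension at most $D$ that satisfies (4). A spanning set can be computed in time polynomial in $D$ and the size of the data.*

Appendix A gives the proof. Because (4) asks only for relative accuracy, the second bound in the definition of $D$ does not grow with $M$.

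Suppose that $p$, $n$ and $1/\gamma$ are polynomial in $q$. In both rows of Table 1, $D$ is then at most $\exp\{O(\log^3q)\}$, which is quasi-polynomial.

**Table 1.** Decoders and their costs

| Link | Condition on each $Z_i$ | $\Lambda$ | $D$ is polynomial if |
|---|---|---|---|
| Probit | Leverages at most $1-\gamma$ | $C\kappa^2\gamma^{-1/2}$ | $J$ is polynomial, or $\kappa$ and $1/\gamma$ are bounded |
| Logistic or probit | Every row repeated | $Cn^{1/2}$ | $J$ is polynomial, or $n$ is bounded |

## 5. Asymptotic properties of two-step estimates

A classical one-step correction removes the remaining loss of efficiency. We check that it works in growing dimension and in polynomial time.

For group $i$, set $\pi(\eta)=\prod_jF(y_{ij}\eta_j)$, so that its likelihood is $E_\theta\pi(\eta_i)$ with the responses held fixed. If $L_i\Delta=(\dot\mu,\dot K)$, differentiating this expectation in direction $\Delta$ applies the operator
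$$
\mathcal D_\Delta=\dot\mu^{T}\nabla+\tfrac12\operatorname{tr}(\dot K\nabla^2)
$$
to $\pi$. The score $U_i(\theta)$ in direction $\Delta$ is therefore the posterior mean of $\mathcal D_\Delta\pi/\pi$.

Write $u_i=\Sigma^{1/2}g$ with $g$ standard normal. Since $0\le-(\log F)''\le1$, the negative log-posterior of $g$ has Hessian between $I$ and $(1+Bn)I$. Such a density can be sampled to total variation error $\varepsilon$ in time polynomial in $q$, $n$ and $\log(1/\varepsilon)$ (Dwivedi et al., 2019). Estimate $U_i(\hat\theta)$ by an average $\hat U_i$ over $M$ independent draws, with $\varepsilon=M^{-3}$. Define
$$
\tilde\theta=\hat\theta+\Big(\sum_i\hat U_i\hat U_i^{T}\Big)^{-1}\sum_i\hat U_i ,
$$
keeping $\hat\theta$ if the inverse does not exist. Let $U=\sum_iU_i(\theta_0)$, and let $\mathcal I=\operatorname{cov}(U)$ be the Fisher information.

**Assumption 3.** The parameter $\theta_0$ is interior to $\Theta$, the map $L$ is injective, and $\|L_i\Delta\|^2\le\omega|\Delta|^2$ for all $i$ and $\Delta$.

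**Theorem 5.1.** *Consider a sequence of problems satisfying Assumptions 1–3 with $B$ fixed, and put $\Gamma=2dnD\Lambda\omega$. There is a constant $C_0$ such that, if $M/\Gamma^{C_0}\to\infty$, then*
$$
\|\mathcal I^{1/2}(\tilde\theta-\theta_0)-\mathcal I^{-1/2}U\|\to0
$$
*in probability. For any non-random unit vectors $b$, the variable $b^{T}\mathcal I^{1/2}(\tilde\theta-\theta_0)$ is asymptotically standard normal.*

*Proof.* Use coordinates that are orthonormal for $|\cdot|$. Outside an event of probability $1/M$, we may treat the posterior draws as exact.

Assumption 2 implies that $\|L_i(\theta-\theta_0)\|\le\Lambda\|m_i(\theta)-m_i(\theta_0)\|$. Differentiating at $\theta_0$ gives
$$
\|L_i\Delta\|^2\le\Lambda^2\big\|E\{T_i\,U_i(\theta_0)^{T}\Delta\}\big\|^2\le\Lambda^2n^2E\{U_i(\theta_0)^{T}\Delta\}^2 .
$$
Thus $\mathcal I\succeq M(\Lambda n)^{-2}I$.

By Jensen's inequality, each group likelihood is at least $e^{-Cn}$ on $\Theta$. For $x>B$, the posterior probability that $\|\eta_i\|_\infty>x$ is then at most $2n\exp\{Cn-(x-B)^2/(2B)\}$. Each fixed posterior moment of $\|\eta_i\|_\infty$ is therefore polynomial in $n$. Also, $|F^{(l)}(x)/F(x)|\le C(1+|x|)^l$ for $l\le6$.

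It follows that the first three derivatives of each group log-likelihood are bounded by $\Gamma^C$, uniformly over $\Theta$ and the responses. The same bound holds for the posterior variance of $\mathcal D_\Delta\pi/\pi$ when $|\Delta|=1$. Given the data, the errors $\hat U_i-U_i(\hat\theta)$ are thus independent and centred, with mean squared norm at most $\Gamma^C/M$.

Theorem 4.1 gives $|\hat\theta-\theta_0|=O_P(\Gamma^CM^{-1/2})$. Taylor expansion and Chebyshev's inequality now yield
$$
\sum_i\hat U_i=U-\mathcal I(\hat\theta-\theta_0)+O_P(\Gamma^C),\qquad
\sum_i\hat U_i\hat U_i^{T}=\mathcal I+O_P(\Gamma^CM^{1/2}).
$$
Hence $\tilde\theta-\theta_0=\mathcal I^{-1}U+O_P(\Gamma^C/M)$. Multiplying by $\mathcal I^{1/2}$ proves the first claim. The second follows from Lyapunov's theorem, because each summand of $b^{T}\mathcal I^{-1/2}U$ is bounded by $\Gamma^CM^{-1/2}$. ∎

## 6. Computational lower bounds

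### 6.1. Theoretical framework

Consider the problem of finding the satisfying assignment of a 3-CNF formula in $k$ variables, given that there is exactly one. We use two published facts about it.

- A randomized polynomial-time algorithm would imply NP = RP (Valiant and Vazirani, 1986).
- A randomized $2^{o(k)}$-time algorithm would imply that 3-SAT has randomized $2^{\varepsilon k}$-time algorithms for every $\varepsilon>0$ (Calabro et al., 2008). This would refute the randomized exponential time hypothesis.

In this section, $p=q$ and $\kappa$ takes its default value.

**Theorem 6.1.** *Fix either link and $B\ge2$. For all large $q$ and every $n$ with $2\le n\le q$, there is a list of $J\le Cq^2$ rational designs $(X,Z)$ with $n$ rows, computable in polynomial time. All $n$ singular values of each $Z$ lie in $[c,C]$. There is also a finite set $\Theta_q\subset\Theta$, on which $\Sigma$ is diagonal with entries in $[1/2,3/2]$. If $M\ge J$ groups cycle through the list, then the following hold.*

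*(a) For all $\theta_0\in\Theta_q$ and $\theta\in\Theta$,*
$$
\|\theta-\theta_0\|_\infty\le C\|m(\theta)-m(\theta_0)\|_\infty . \tag{6}
$$
*A minimum distance estimator $\check\theta$ has $E\|\check\theta-\theta_0\|_\infty\le Cq(\log q/M)^{1/2}$ for all $\theta_0\in\Theta_q$.*

*(b) There is a constant $c_0>0$ with the following property. Let $n(q)$ and $M(q)$ be computable in time polynomial in $q$. Suppose that a randomized estimator runs in time $\tau(q)$ and satisfies*
$$
\Pr{}_{\theta_0}\big(q^{-1}\|\hat\beta-\beta_0\|^2\le c_0\big)\ge2/3
$$
*for all large $q$ and all $\theta_0\in\Theta_q$. If $M+\tau$ is polynomial in $q$, then NP = RP. If $M+\tau=\exp\{o(q^{1/3})\}$, then the randomized exponential time hypothesis is false. The same holds with the diagonal of $\Sigma$ in place of $\beta$.*

The proof occupies Sections 6.2 and 6.3. The parameter will encode a formula together with its solution, while the law of the data will depend only on the formula.

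### 6.2. Construction of the design

A *coupling of type $\alpha$* from coordinate $j$ to coordinate $j'$ is a group design with $X=0$. The first two rows of its matrix $Z$ are
$$
e_j+\delta e_{j'},\qquad \alpha\delta^2e_j+\delta e_{j'} ,
$$
and its other rows are basis vectors for $n-2$ other coordinates.

Suppose that $\Sigma$ is diagonal, with $\Sigma_{jj}=t$ and $\Sigma_{j'j'}=s$. The first two responses then have mean zero and a product moment that we denote by $h_\alpha(t,s)$. The others are independent fair signs. Thus the single number $h_\alpha(t,s)$ determines the law of the group. Appendix C proves the following lemma.

**Lemma 6.2.** *There are rational numbers $\delta\in(0,1/2]$ and $\alpha_1,\alpha_2,\alpha_3$ with $|\alpha_l|\delta\le1/2$, distinct $t_1,t_2,t_3\in(1/2,3/2)$, numbers $b_1,b_2,b_3\in(1/2,3/2)\setminus\{1\}$, and numbers $\rho_1,\rho_2,\rho_3$, such that the following hold on $[0,B]^2$.*

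*(a) $\partial h_\alpha/\partial s>0$ for $\alpha\in\{0,1,\alpha_1,\alpha_2,\alpha_3\}$.*

*(b) The map $(h_0,h_1)$ takes its value at $(1,1)$ nowhere else, and its Jacobian there is non-singular.*

*(c) The roots of $h_{\alpha_l}(t,1)=\rho_l$ are the two points $t_{l'}$ with $l'\ne l$, and both are simple. Also, $h_{\alpha_l}(t_l,b_l)=\rho_l$.*

*(d) If $s_l\in\{1,b_l\}$ and the three equations $h_{\alpha_l}(t,s_l)=\rho_l$ have a common root $t$, then $s_l=b_l$ for exactly one $l$.*

*These constants can be computed to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$.*

**The circuit.** Let $k=\lfloor cq^{1/3}\rfloor$. Take a Boolean circuit with inputs $x_1,\dots,x_k$ and one *selector* input for every possible clause of at most three literals. Its output says whether all selected clauses are satisfied. This needs $O(k^3)$ AND gates, whose inputs may be negated. Add $\lfloor cq\rfloor$ further gates that compute $x_1\wedge x_1$.

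We express the circuit through constraints of the form $\chi_1+\chi_2+\chi_3=1$. Here $\chi_l$ is either the constant 0 or a Boolean variable that is only ever used in position $l$.

For each wire $x$, introduce variables $x^{(l)}$ and $\bar x^{(l)}$ for positions $l=1,2,3$. Impose the six constraints $x^{(l)}+\bar x^{(l')}=1$ for $l\ne l'$, with 0 in the remaining position. These force the $x^{(l)}$ to agree and the $\bar x^{(l)}$ to be their negation.

For a gate $z=x\wedge x'$, introduce wires $w_1,w_2,w_3$ and impose
$$
\bar x+w_1+z=1,\qquad \bar x'+z+w_2=1,\qquad w_1+w_2+w_3=1,
$$
using the appropriate copy in each position. For each value of $(x,x')$ there is exactly one solution, and it has $z=x\wedge x'$.

**The couplings.** Give each variable and each constraint its own coordinate of $u_i$. Add two reference coordinates $o'$ and $o$, where $o$ represents the constant 0. For small $c$ this uses at most $q$ coordinates, and we call the rest *idle*. The list contains:

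(i) couplings of types 0 and 1 from $o'$ to $o$;

(ii) for each constraint and each $l$, a coupling of type $\alpha_l$ from the constraint to its $l$th argument;

(iii) couplings of type 0 from $o'$ to each idle coordinate, and to the first copy of each selector and of the output.

Finally, for each pair of coordinates, include a *base design*. Here $X=Z$ consists of $n$ rows of $I_q$ that include this pair. The list has $O(q^2)$ members, and the singular value bounds are immediate.

**The parameters.** Given a uniquely satisfiable formula, evaluate the circuit at its selectors and its solution. Define a diagonal $\Sigma$ as follows.

- A variable in position $l$ has variance $b_l$ if it is true and 1 if it is false.
- A constraint has variance $t_l$ if its $l$th argument is true.
- Reference and idle coordinates have variance 1.

Set $\beta_j=b(\Sigma_{jj})$, where $b(v)$ solves $Ef\{b(v)+v^{1/2}g\}=m_*$ for standard normal $g$. The fixed rational $m_*>0$ is small enough that $b(v)\le1$ for $v\le B$.

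Both links are normal scale mixtures: $F(x)=E\Phi(x/W^{1/2})$ for a positive random variable $W$ (Andrews and Mallows, 1974). Hence $b(v)$ is strictly increasing. The parameters obtained in this way form $\Theta_q$.

### 6.3. Proof of Theorem 6.1

For (a), we use a standard consequence of compactness. Suppose that a continuously differentiable map on a compact box has finitely many zeros, each with injective derivative. Then the distance from a point to the zero set is at most a constant times the norm of the map at that point. If there are no zeros, the norm is bounded below. We apply this only to the finitely many fixed systems in Lemma 6.2, so the constants do not depend on $q$.

Let $\varepsilon=\|m(\theta)-m(\theta_0)\|_\infty$. The base designs ensure that $\|\theta\|_\infty\le B$, so we may assume that $\varepsilon$ is below a small constant.

Under $\theta_0$, the responses in a base design are uncorrelated. By (2), every off-diagonal entry of $\Sigma$ is therefore $O(\varepsilon)$. Deleting these entries changes the product moment of each coupling by $O(\varepsilon)$. Thus the diagonal of $\Sigma$ satisfies every coupling equation up to $O(\varepsilon)$.

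By Lemma 6.2(b), both reference variances are $1+O(\varepsilon)$. By part (c), a constraint containing the constant 0 has variance within $O(\varepsilon)$ of some $t_l$. Every variable appears in such a constraint. Parts (a) and (c) then put the variance of a variable in position $l$ within $O(\varepsilon)$ of $\{1,b_l\}$.

Round these variances to truth values. By part (d), the rounded values satisfy every constraint. By part (c), each constraint variance is within $O(\varepsilon)$ of the corresponding $t_l$. The couplings in (iii) force the correct selectors, a true output, and idle variances $1+O(\varepsilon)$.

The formula has only one solution, so the rounded variances are those of $\theta_0$. The means in the base designs then give $\|\beta-\beta_0\|_\infty=O(\varepsilon)$. This proves (6).

Now average $T_i$ over the groups sharing each design, and let $\check\theta$ minimize the largest moment discrepancy over $\Theta$. There are $O(q^4)$ averages, each based on at least $\lfloor M/J\rfloor$ groups. Hoeffding's inequality and (6) give the stated risk bound.

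For (b), suppose that we are given a uniquely satisfiable formula but not its solution. We can still simulate data from the corresponding $\theta_0$:

- A base design produces independent signs with mean $m_*$.
- A coupling in (i) has product moment $h_0(1,1)$ or $h_1(1,1)$.
- A coupling in (ii) has product moment $\rho_l$, by Lemma 6.2(c).
- A coupling in (iii) has product moment $h_0(1,1)$ or $h_0(1,b_1)$, and the formula tells us which.

Only finitely many fixed constants are involved. In time polynomial in $q$ and $M$, we can therefore generate a data set whose law is within total variation distance $1/100$ of the correct one.

Run the supposed estimator on these data. At least $\lfloor cq\rfloor$ known coordinates of $\beta_0$ all equal $b(b_1)$ if $x_1$ is true, and all equal $b(1)$ otherwise. For small $c_0$, averaging their estimates reveals $x_1$ with probability at least $0.65$. An estimator of the variances works in the same way.

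Repetition with fresh data and a majority vote reduce the error probability below $1/(10k)$. Relabelling the variables recovers each of the other bits. We have found the solution in time polynomial in $q$, $M$ and $\tau$, and the two facts in Section 6.1 complete the proof. ∎

The claims about $\Sigma$ also hold in Swamy's random coefficient model, where $X=Z$. Take $m_*=0$, so that $\beta_0=0$. The base designs then give $\|\beta\|_\infty=O(\varepsilon)$ at the start of the proof, and the rest is unchanged.

### 6.4. The effect of one more observation

**Corollary 6.3.** *Take the probit designs of Theorem 6.1 with $n=q$. Add one observation to each group, with fixed effect predictors zero and random effect predictors equal to the average row of $Z$. Then $\hat\theta$ is computable in polynomial time, and $E\|\hat\theta-\theta_0\|^2\le Cq^{12}/M$ for all $\theta_0\in\Theta$ and $M\ge J$. For the logistic link, the same holds if every design row is instead observed twice.*

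*Proof.* Neither change alters $\Theta$. In the probit case, the left null space of each enlarged $Z$ is spanned by $(1,\dots,1,-q)^{T}$. Hence $\gamma=1/(q^2+q)$, and Proposition 3.1 gives $\Lambda\le Cq^2$. In the logistic case, Proposition 3.2 gives the same bound. Also $D\le Cq^4$, and the base designs give $\|\Delta\|^2\le Cq^2|\Delta|^2$. Apply Theorem 4.1. ∎

## 7. Discussion

For hierarchical probit regression with bounded linear predictor moments, we have found two regimes. When leverages are separated from one, each group carries enough information to fix the scale of its latent variables. Pooling is then a linear problem, and full efficiency is available under the conditions of Theorem 5.1. When leverages equal one, the scales may be determined only through nonlinear relations between groups, and these relations can encode arbitrary computations. Unless NP = RP, identifiability and a polynomial sample size are therefore not enough to guarantee consistency of any polynomial-time procedure, for either link.

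The lower bound concerns specially constructed designs with growing $q$. It does not say that a typical data set with small groups is hard to fit. The upper bounds assume normal random effects, and they apply to a new iterative procedure rather than to Perry's original one. Their exponents are large, and we make no claim about practical speed.

Two questions remain. We do not know whether the quasi-polynomial cost for general probit designs can be made polynomial. We also do not know whether leverages separated from one suffice for the logistic link, for which we have no analogue of identity (3).

## Appendix A. Moment formulae and proof of Lemma 4.2

Fourier inversion gives $f(x)=\int_0^\infty\xi^{-1}\sin(\xi x)\,\nu(\xi)\,d\xi$. Here $\nu(\xi)$ is $2\xi/\sinh(\pi\xi)$ for the logistic link and $(2/\pi)e^{-\xi^2/2}$ for the probit link. In both cases, $0<\nu(\xi)\le Ce^{-\xi}$.

Put $A=(v_1\xi_1^2+v_2\xi_2^2)/2$, $z=v_{12}\xi_1\xi_2$ and $\operatorname{sinc}x=\sin(x)/x$. Taking normal expectations gives (1), with
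$$
\begin{aligned}
G_0&=\int\operatorname{sinc}(\xi\mu_1)\,e^{-v_1\xi^2/2}\,\nu(\xi)\,d\xi,\\
G_1&=\iint\cos(\xi_1\mu_1)\cos(\xi_2\mu_2)\,\frac{\sinh z}{z}\,e^{-A}\,\nu(\xi_1)\nu(\xi_2)\,d\xi_1d\xi_2,\\
G_2&=\iint\operatorname{sinc}(\xi_1\mu_1)\operatorname{sinc}(\xi_2\mu_2)\cosh(z)\,e^{-A}\,\nu(\xi_1)\nu(\xi_2)\,d\xi_1d\xi_2 .
\end{aligned}
$$
Positive semidefiniteness implies $|z|\le A$. Every parameter derivative of these integrands is therefore bounded by a polynomial in the frequencies times the $\nu$ factors. This proves the smoothness claimed in Section 2.

*Proof of Lemma 4.2.* For the first bound in $D$, take the space of vectors that agree on groups with the same design. It contains every $m(\theta)$.

For the second bound, let $\mathcal S$ be the compact convex set on which $|\mu_l|\le B$, $0\le v_l\le B$ and $v_{12}^2\le v_1v_2$. Fix $\varepsilon\le1/2$. Restricting the frequencies to $[0,\Xi]$, with $\Xi=C\log(1/\varepsilon)$, changes each $G_l$ and its gradient by at most $\varepsilon/2$ on $\mathcal S$.

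The truncated integrals are entire functions, bounded by $\exp(C\Xi^2)$ on the complex polydisc of radius $4B$. By Cauchy's estimates, their Taylor polynomials of degree $r$ approximate them and their gradients on $\mathcal S$ to within $2^{-r}\exp(C\Xi^2)$. We thus obtain polynomials $\tilde G_l$ of degree $r\le C\log^2(1/\varepsilon)$ such that $G_l-\tilde G_l$ is bounded by $\varepsilon$ and is $\varepsilon$-Lipschitz on $\mathcal S$.

Substitute $\tilde G_l$ into (1) to define $\tilde m(\theta)$, a vector-valued polynomial of degree at most $r+2$ in $\theta$. Let $\mathcal H$ be the span of its coefficient vectors, of which there are at most $(d+1)^{r+2}$.

Fix a group, and let $(\mu,K)$ and $(\mu',K')$ correspond to $\theta$ and $\theta'$. Put $\epsilon_j=|\mu_j-\mu_j'|+|K_{jj}-K_{jj}'|$. Between $\theta$ and $\theta'$, entry $j$ of $m-\tilde m$ changes by at most $C\varepsilon\epsilon_j$. Entry $(j,k)$ changes by at most
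$$
C\varepsilon\big\{|K_{jk}-K'_{jk}|+|\mu_j\mu_k-\mu_j'\mu_k'|+(|K_{jk}|+|\mu_j\mu_k|)(\epsilon_j+\epsilon_k)\big\}.
$$
The vectors $\mu$ and $\mu'$ and the rows of $K$ have norm at most $\kappa$. Summing squares shows that the total change has norm at most $C\varepsilon\kappa\|L(\theta-\theta')\|$. Since $(I-\Pi)\tilde m=0$, the choice $\varepsilon=c/(\kappa\Lambda)$ gives (4). ∎

## Appendix B. Proof of Proposition 3.2

On $\Theta$, all response means lie in $[-\bar m,\bar m]$ for a constant $\bar m<1$. For $a$ in this interval and $v\in[0,B]$, let $\mu(a,v)$ solve $Ef(\mu+v^{1/2}g)=a$. This function is smooth. Two responses with the same row of $Z$, latent variance $v$ and means $a_1,a_2$ have product moment
$$
\psi(a_1,a_2,v)=E(f_1f_2),\qquad f_l=f\{\mu(a_l,v)+v^{1/2}g\}.
$$

We claim that $\partial\psi/\partial v>0$. Write $f_l'$ for $f'$ evaluated at the same argument as $f_l$. At $v=0$, Taylor expansion shows that the derivative is $f_1'f_2'>0$. For $\sigma=v^{1/2}>0$, put $\bar g_l=E(gf_l')/Ef_l'$. Then
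$$
\partial\psi/\partial\sigma=E\{f_1'(g-\bar g_1)f_2\}+E\{f_2'(g-\bar g_2)f_1\}.
$$
Each term is a positive multiple of the covariance of two strictly increasing functions of $g$, under the law tilted by $f_l'$. This proves the claim, and compactness gives $\partial\psi/\partial v\ge c$.

Arrange each class of identical rows in a cycle, and let $j'$ be the successor of $j$. Clip the inputs $a_j$ to $[-\bar m,\bar m]$. Invert $\psi(a_j,a_{j'},\cdot)$ on $[0,B]$ at $a_{jj'}$ to get $\hat v_j$. Let $\hat\mu_j$ be $\mu(a_j,\hat v_j)$ clipped to $[-B,B]$. Each input is used at most twice, so the errors $\epsilon_j=|\hat\mu_j-\mu_j|+|\hat v_j-K_{jj}|$ satisfy
$$
\sum_j\epsilon_j^2\le C\|a-m_i(\theta)\|^2 .
$$

For $j\ne k$, regard $R$ as a function of $v_{12}$ on $|v_{12}|\le(\hat v_j\hat v_k)^{1/2}$, with its other arguments set to their estimates. Extend it to the real line by its tangents at the two endpoints, and call the extension $\hat R$. By (2), its slope is at least $c$.

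If $K_{jk}$ lies outside the interval, its squared distance from the nearest endpoint is at most $|K_{jj}K_{kk}-\hat v_j\hat v_k|\le C(\epsilon_j+\epsilon_k)$. Whether or not it does, Taylor expansion on $\mathcal S$ gives
$$
|\hat R(K_{jk})-Ey_jy_k|\le C(\epsilon_j+\epsilon_k).
$$
Thus $\hat K_{jk}=\hat R^{-1}(a_{jk})$ has error at most $C(|a_{jk}-Ey_jy_k|+\epsilon_j+\epsilon_k)$. Set $\hat K_{jj}=\hat v_j$ and sum the squared errors to obtain $\Lambda=Cn^{1/2}$. ∎

## Appendix C. Proof of Lemma 6.2

Define
$$
a(v)=Ef'(v^{1/2}g)=(2/\pi)^{1/2}E(W+v)^{-1/2},\qquad w(v)=a(1)/a(v).
$$
Then $w(0)>0$, $w(1)=1$ and $w'>0$. The sign of $w''$ is that of
$$
\tfrac12\{E(W+v)^{-3/2}\}^2-\tfrac34\,E(W+v)^{-1/2}\,E(W+v)^{-5/2},
$$
which is negative by the Cauchy–Schwarz inequality.

In a coupling, $v_1=t+\delta^2s$, $v_2=\alpha^2\delta^4t+\delta^2s$ and $v_{12}=\delta^2(\alpha t+s)$. By (1) and (2), $G_1=a(v_1)a(v_2)$ when the means and $v_{12}$ vanish. As $\delta\to0$, it follows that
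$$
\frac{h_\alpha(t,s)}{\delta^2a(0)a(1)}\longrightarrow\frac{\alpha t+s}{w(t)} . \tag{7}
$$
The convergence is uniform on compact sets, and so is that of the first derivatives in $(\alpha,t,s)$. We first verify (a)–(d) for the limit.

Property (a) is clear. The equations in (b) reduce to $s=t=w(t)$. Strict concavity and $w(0)>0$ show that $t=1$ is the only solution and that $w'(1)<1$. The latter makes the Jacobian non-singular.

Choose three distinct points $t_l$ near 1. Let $A_l+S_lt$ be the line that agrees with $w$ at the two points other than $t_l$. Then $S_l>0$ and $A_l\ge w(0)$. Take $\alpha_l=S_l/A_l$ and, on the scale of (7), $\rho_l=1/A_l$. The coupling equation becomes
$$
s=\varphi_l(t):=1+\{w(t)-A_l-S_lt\}/A_l .
$$
Since $w''<0$, the function $\varphi_l-1$ has exactly the two required zeros, and both are simple. Hence $b_l=\varphi_l(t_l)$ differs from 1. It lies in $(1/2,3/2)$ if the three points are close enough. This gives (c).

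For (d), consider
$$
\sum_{l=1}^3\frac{\varphi_l(t)-1}{b_l-1}-1 .
$$
This is a linear combination of $1$, $t$ and $w(t)$ with three zeros, so it vanishes identically. At a common root as in (d), every term of the sum is 0 or 1. Exactly one term must therefore equal 1.

Now let $\delta$ be small and positive. The two interpolation conditions on $(\alpha_l,\rho_l)$ are non-singular in the limit, because $w(t)/t$ is strictly decreasing. The implicit function theorem gives nearby $\alpha_l$, $\rho_l$ and $b_l$ for which the equalities in (c) hold exactly. On a compact set, non-degenerate roots stay isolated under small $C^1$ perturbations, and no roots appear elsewhere. Thus (a)–(d) persist, locally uniformly in $(t_1,t_2,t_3)$.

It remains to make the $\alpha_l$ rational. In the limit, $S_l$ has a negative derivative and $A_l$ has a positive derivative in each $t_{l'}$ with $l'\ne l$. The Jacobian of $(t_1,t_2,t_3)\mapsto(\alpha_1,\alpha_2,\alpha_3)$ therefore has zero diagonal and negative off-diagonal entries. Its determinant is negative, and it stays negative for small rational $\delta$. The map is thus open, and a small change in the $t_l$ makes every $\alpha_l$ rational.

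With $\delta$ and the $\alpha_l$ fixed, the remaining constants form a non-degenerate solution of a fixed smooth system. Numerical integration and a grid search in a fixed neighbourhood compute them to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$. ∎
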